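# Fully Balanced Two-Level Designs with Treatment Cardinality Constraints: An Asymptotic Converse to Fisher's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-level design with a treatment cardinality constraint (TCARD) activates exactly $k$ of $p$ factors in each of $n$ runs. The fully balanced TCARDs are the balanced incomplete block designs (BIBDs). They are optimal under the usual criteria, but few constructions are available when $n$ is comparable to $p$. We prove that, to first order, Fisher's inequality $n\ge p$ is the only restriction on their parameters. For all $n\ge p$ and all $k$, there is a fully balanced TCARD with $(1+o(1))n$ runs, $(1+o(1))p$ factors and $k+o(p)$ active factors per run, as $p\to\infty$. When $n=p$, it can be taken to be a symmetric design. The proof converts orthogonal arrays into BIBDs with a dense set of limiting ratios $k/p$. It also supplies the arrays: for $Q$ a power of two and every $N_0\equiv1\pmod{Q-1}$, a saturated $Q$-level orthogonal array with $N_0Q^j$ runs exists for all large $j$.

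**Keywords:** Experimental Design; Treatment Cardinality Constraint; Balanced Incomplete Block Design; Symmetric Design; Orthogonal Array; Generalized Hadamard Matrix.

## 1 Introduction

Many screening experiments can activate only a fixed number of factors at a time. A well holds a limited number of compounds, and a prompt for a language model holds a limited number of instructions. The budget is often one to a few runs per factor. The experimenter then needs to know whether perfect balance is available at roughly the intended size, budget and constraint strength.

Formally, let $\mathcal D(n,2^p,k)$ be the set of matrices $\mathbf X\in\{0,1\}^{n\times p}$ with

$$\mathbf X\mathbf 1_p=k\mathbf 1_n. \tag{1}$$

Xie, Lekivetz and Deng (2026) study these designs under the name TCARD. They identify the fully balanced ones with BIBDs, note that these are unavailable for many triples $(n,p,k)$, and turn to the nearly balanced designs of Cheng and Wu (1981) and to numerical search. Their simulations hold $n/p$ and $k/p$ fixed while $p$ grows.

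The general existence theorems do not reach this regime. Wilson (1975) fixes $k$, so that $n$ is at least of order $p^2$. Kuperberg, Lovett and Peled (2017) allow any $k$, but require $n$ to exceed a large power of $p$. The inequality of Fisher (1940) requires only $n\ge p$.

Near Fisher's bound one relies on algebraic families, surveyed by Ionin and Shrikhande (2006). In these families the ratio $k/p$ is tied to special values such as the reciprocal of a prime power, and at a fixed limiting ratio the orders typically grow geometrically. The ratio $1/2$ is much better understood because of Hadamard matrices. For that case there are also recent approximate results in all large orders (Alexeev, Jasper and Mixon, 2025; *An asymptotic form of the Hadamard conjecture*, 2026). To our knowledge, no published construction lets the size $p$, the run ratio $n/p$ and the constraint strength $k/p$ be chosen independently, even approximately.

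The contributions of this paper are threefold. (1) We show that fully balanced TCARDs exist near every large triple with $n\ge p$, including the saturated case $n=p$. (2) We give exact families of such designs, with two free integer parameters, for a dense set of constraint strengths. (3) We prove that every admissible run size of a saturated orthogonal array with $2^d$ levels is attained after multiplication by a power of $2^d$. For two levels this is the asymptotic existence theorem for Hadamard matrices of Seberry Wallis (1976).

Section 2 states the existence results and their statistical consequence. Section 3 presents the three stages of the construction, and Section 4 discusses what remains open. The proofs are given in the Supplementary Materials.

## 2 Algebraic Structure of Fully Balanced TCARDs

### 2.1 Relationship between TCARD and BIBD

The diagonal entries of $\mathbf X^\top\mathbf X$ are the factor *replications*, and the off-diagonal entries are the pairwise *concurrences*.

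**Definition 1.** A design $\mathbf X\in\mathcal D(n,2^p,k)$ with $0<k<p$ is *fully balanced* if

$$\mathbf X^\top\mathbf X=(r-\lambda)\mathbf I_p+\lambda\mathbf J_p \tag{2}$$

for some $r$ and $\lambda$. Here and below $\mathbf J$ is an all-ones matrix.

The runs of such a design are the blocks of a BIBD, which is called *symmetric* if $n=p$. The matrix in (2) is nonsingular, which gives Fisher's inequality.

### 2.2 Existence of Fully Balanced TCARDs

The main result is a converse to this inequality.

**Theorem 1 (Asymptotic converse to Fisher's inequality).** *For every $\varepsilon>0$ there is a $p_0$ with the following property. For all integers $n\ge p\ge p_0$ and $0\le k\le p$, there is a fully balanced design in $\mathcal D(n',2^{p'},k')$ with*

$$n\le n'\le(1+\varepsilon)n,\qquad p\le p'\le(1+\varepsilon)p,\qquad \left|\frac{k'}{p'}-\frac kp\right|\le\varepsilon .$$

*If $n=p$, the design can be chosen with $n'=p'$ and with a symmetric design matrix having zero diagonal.*

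In the last case the design matrix is the adjacency matrix of a strongly regular graph in which all pairs of vertices have the same number of common neighbours. Such graphs therefore exist at every approximate order and edge density.

The designs come from exact families. Let $\Theta$ be the set of nonempty finite products

$$\theta=\prod_i\left(1-2^{-b_i}\right),\qquad b_i\in\{1,2,\dots\}.$$

Consecutive powers of $1-2^{-b}$ differ by at most $2^{-b}$, so $\Theta$ is dense in $[0,1]$.

**Theorem 2.** *For every $\theta\in\Theta$ there is a power of two $Q$ with the following property. Let $N_0\le N_0'$ be positive integers congruent to $1$ modulo $Q-1$. Put $N=N_0Q^j$ and $N'=N_0'Q^j$. For all large $j$ there is a fully balanced TCARD with*

$$n=N'm,\qquad p=Nm,\qquad k=\theta N(m-1),\qquad \lambda=\theta^2N'(m-2), \tag{3}$$

*where*

$$m=1+\frac{\theta}{1-\theta}(N-1).$$

**Example 1.** For $\theta=3/4$ the parameters are

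$$n=N'(3N-2),\qquad p=N(3N-2),\qquad k=\tfrac94N(N-1).$$

The complementary design $\mathbf J-\mathbf X$ is fully balanced, and its constraint strength tends to $1/4$. The ratio $N_0'/N_0$ can be taken arbitrarily close to $1.5$. This approaches the setting $k/p=0.25$, $n/p=1.5$ emphasized by Xie et al. (2026).

### 2.3 Statistical Optimality

Under the main-effects model with an intercept, the information matrix is $\mathbf C=\mathbf X^\top(\mathbf I-\mathbf J/n)\mathbf X$. By (1) and the Cauchy–Schwarz inequality,

$$\mathbf C\mathbf 1=\mathbf 0,\qquad \operatorname{tr}\mathbf C\le nk(1-k/p).$$

A fully balanced design attains this trace and has $p-1$ equal eigenvalues. By the argument of Kiefer (1975), it maximizes the sum of any concave nondecreasing function over the $p-1$ contrast eigenvalues.

Each design in Theorem 1 is therefore $A$-, $D$- and $E$-optimal in its class, and Bayesian $D$-optimal for every scalar prior precision. It also has value zero under the Balanced Concurrence Deviation criterion $\Phi_{\mathrm{BCD}}$ of Xie et al. (2026), whatever the weights.

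## 3 Construction

Let $Q=2^d$ and $F=\mathbb F_Q$. Write $\chi(a)=(-1)^{\operatorname{Tr}a}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. We apply $\chi$ entrywise to matrices and functions.

### 3.1 Generalized Hadamard Matrices

An $h\times h$ matrix $H$ over $F$ is a *generalized Hadamard matrix*, written $\mathrm{GH}(h)$, if $\chi(\sigma H)$ is a Hadamard matrix for every $\sigma\in F\setminus\{0\}$.

**Proposition 1.** *For every $Q=2^d$ and every odd positive integer $t$, a $\mathrm{GH}(2^it)$ exists for all large $i$.*

The case $t=1$ is classical (Drake, 1979). The proof follows the plan of Seberry Wallis (1976) and Geramita and Seberry (1979), in which circulant matrices are substituted into an array whose cross terms cancel. That method uses negation, and for $Q>2$ no element of $F$ acts as $-1$ under all nontrivial characters. We obtain the required signs from square terms instead, using $\chi(a^2)=\chi(a)$. They are arranged in the familiar Jordan–Wigner pattern for anticommuting matrices.

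### 3.2 Saturated Orthogonal Arrays

An *orthogonal array* of strength two on an $N$-set $\Omega$ is a list of functions $\Omega\to F$, its *columns*, that are uniform and pairwise independent under the uniform distribution on $\Omega$. There are at most $(N-1)/(Q-1)$ columns, and the array is *saturated* if equality holds. Saturation therefore requires $N\equiv1\pmod{Q-1}$.

**Theorem 3.** *Let $Q=2^d$, and let $N_0\equiv1\pmod{Q-1}$ be a positive integer. For all large $j$ there is a saturated orthogonal array with $Q$ levels and $N_0Q^j$ runs.*

Saturated arrays are equivalent to affine resolvable BIBDs (Plackett and Burman, 1946). In the classical examples either $Q=2$ or $N$ is a power of $Q$; see Shrikhande (1976) for the question of whether other parameters occur. We need the full strength of Theorem 3, because it makes the ratio of consecutive attainable run sizes tend to one.

### 3.3 From Orthogonal Arrays to TCARDs

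**Proposition 2.** *For every $\theta\in\Theta$ there are a power of two $Q$ and an integer $N_*$ with the following property. If $N'\ge N\ge N_*$ are run sizes of saturated $Q$-level orthogonal arrays, then a fully balanced TCARD with parameters (3) exists. If $N'=N$, its design matrix can be taken to be symmetric with zero diagonal.*

The design is an $m\times m$ array of cells whose diagonal cells are zero. This layout is due to Wallis (1971) and McFarland (1973); see also Muzychuk (2007). In their cells all nontrivial Fourier coefficients that occur have the same magnitude, and the cell density is the reciprocal of an integer.

Our cells have unequal coefficients. A coefficient of magnitude $1/t$ is shared by $t^2$ cells in a row, with signs taken from a weighing matrix. A product graph arranges this for all coefficients at once, and Wilson's decomposition theorem fills the array with copies of that graph.

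## 4 Discussion

Theorem 1 describes the parameters of fully balanced TCARDs to first order. At every large scale they fill the region $n/p\ge1$, $0\le k/p\le1$, including its boundary $n=p$. A user who can adjust the three parameters slightly can, in principle, always attain exact balance once $p$ is large.

The result has three limitations. The threshold $p_0$ is far beyond practical sizes, so numerical search remains the appropriate tool for small experiments. The error in $k$ is $o(p)$, which is uninformative when $k$ is of order $\sqrt p$. Finally, the theorem changes the parameters, and so it does not decide whether a balanced or nearly balanced design exists at a prescribed triple. A polynomial rate in Theorem 1 would be a natural next step.

---

# Supplementary Materials

## A.1 Proof of Proposition 1

For $i\ge d$, let $\pi:\mathbb F_{2^i}\to F$ be a surjective additive map. Then $(\pi(xy))_{x,y}$ is a $\mathrm{GH}(2^i)$. Orders can be multiplied by forming the matrix with entries $H(x,y)+H'(x',y')$. It therefore suffices to construct one matrix whose order is $t$ times a power of two.

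Let $\mathcal C$ be the additive group of pairs $c=(f_c,\tau_c)$, where $f_c:\mathbb Z_t\to F$ is any function and $\tau_c\in F$. Fix a total order on $\mathcal C$. We define two matrices over $F$ for each $c$. To analyse them, fix $\sigma\ne0$ and write $\epsilon_c=\chi(\sigma\tau_c)$.

**Step 1: Circulant blocks.** Define $B_c$, with rows and columns indexed by $\mathbb Z_t\times\mathbb Z_2$, by

$$B_c\big((z,a),(z',a')\big)=\begin{cases}f_c(z-z'),&a=a',\\ f_c(z'-z)+\tau_c,&a\ne a'.\end{cases}$$

Let $\mathbf A_c$ be the circulant matrix with entries $\chi(\sigma f_c(z-z'))$, and let $\mathbf R$ be the $2\times2$ swap matrix. Then

$$\mathbf B_c:=\chi(\sigma B_c)=\mathbf A_c\otimes\mathbf I+\epsilon_c\mathbf A_c^\top\otimes\mathbf R .$$

These matrices commute, and $\mathbf B_c^\top=\epsilon_c(\mathbf I\otimes\mathbf R)\mathbf B_c$. Hence

$$\mathbf B_{c'}^\top\mathbf B_c=\epsilon_c\epsilon_{c'}\mathbf B_c^\top\mathbf B_{c'}. \tag{A.1}$$

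Also,

$$\mathbf B_c^\top\mathbf B_c=2\mathbf A_c^\top\mathbf A_c\otimes\mathbf I+\epsilon_c\big(\mathbf A_c^2+(\mathbf A_c^\top)^2\big)\otimes\mathbf R.$$

The second term sums to zero over $\tau_c$. The average of $\mathbf A_c^\top\mathbf A_c$ over all functions $f_c$ is $t\mathbf I$. Thus

$$\sum_c\mathbf B_c^\top\mathbf B_c=2t|\mathcal C|\,\mathbf I. \tag{A.2}$$

**Step 2: Cancelling blocks.** Choose $\gamma\in F$ with $\chi(\gamma)=-1$. Consider vectors $x=(x_c,\tilde x_c)_{c\in\mathcal C}$ over $F$, with standard basis $e_c,\tilde e_c$. There are $h=Q^{2|\mathcal C|}$ such vectors. Define an $h\times h$ matrix by

$$G_c(x,y)=x\cdot y+x_c^2+\Big(\gamma\sum_{b<c}y_b\Big)^2+\tilde x_c+\tau_c\tilde y_c .$$

Let $\eta\in F$ satisfy $\eta^2=\sigma$. Since $\chi(a^2)=\chi(a)$, the matrix $\mathbf G_c=\chi(\sigma G_c)$ has entries $\chi(\sigma x\cdot y+u_c\cdot x+v_c\cdot y)$, where

$$u_c=\eta e_c+\sigma\tilde e_c,\qquad v_c=\eta\gamma\sum_{b<c}e_b+\sigma\tau_c\tilde e_c .$$

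Summing over $x$ gives

$$(\mathbf G_c^\top\mathbf G_{c'})(y,y')=h\,\chi(v_c\cdot y+v_{c'}\cdot y')\,\mathbb 1\{\sigma(y+y')=u_c+u_{c'}\}.$$

In particular, $\mathbf G_c^\top\mathbf G_c=h\mathbf I$. For $c\ne c'$, interchanging $c$ and $c'$ multiplies each nonzero entry by

$$\chi\big(\sigma^{-1}(v_c+v_{c'})\cdot(u_c+u_{c'})\big)=\chi\big(\gamma+\sigma(\tau_c+\tau_{c'})\big)=-\epsilon_c\epsilon_{c'}.$$

Therefore

$$\mathbf G_{c'}^\top\mathbf G_c=-\epsilon_c\epsilon_{c'}\mathbf G_c^\top\mathbf G_{c'}\qquad(c\ne c'). \tag{A.3}$$

**Step 3: Assembly.** For $a,b\in\mathcal C$ and $w,w'\in\mathbb Z_t\times\mathbb Z_2$, put

$$H\big((a,x,w),(b,y,w')\big)=G_{a+b}(x,y)+B_{a+b}(w,w').$$

This definition does not involve $\sigma$. Let $\mathbf P_c$ be the permutation matrix of translation by $c$ on $\mathcal C$. Then

$$\chi(\sigma H)=\sum_c\mathbf P_c\otimes\mathbf G_c\otimes\mathbf B_c.$$

Since $\mathcal C$ has exponent two, $\mathbf P_c^\top\mathbf P_{c'}=\mathbf P_{c+c'}$. By (A.1) and (A.3), the terms $(c,c')$ and $(c',c)$ in $\chi(\sigma H)^\top\chi(\sigma H)$ cancel when $c\ne c'$. By (A.2), the remaining terms sum to $2th|\mathcal C|\,\mathbf I$. Thus $H$ is a $\mathrm{GH}(2th|\mathcal C|)$, and $2h|\mathcal C|$ is a power of two. ∎

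## A.2 Proof of Theorem 3

Write $\mathbb R_0^\Omega$ for the real functions on $\Omega$ with sum zero. For a uniformly distributed function $g:\Omega\to F$, let

$$\langle g\rangle=\operatorname{span}\{\chi(\sigma g):\sigma\ne0\}\subseteq\mathbb R_0^\Omega.$$

The $Q-1$ spanning functions are orthogonal. Two uniform functions $g,g'$ are independent exactly when $\langle g\rangle\perp\langle g'\rangle$.

Call a subspace *tiled on $\Omega$* if it is an orthogonal direct sum of such spaces $\langle g\rangle$. A saturated array is then a tiling of $\mathbb R_0^\Omega$.

**Lemma 1.**

*(i) Suppose a multiplicative group of $Q$ sign functions on $\Omega$ has all its nonidentity members in $\mathbb R_0^\Omega$. Then these members span a space $\langle g\rangle$.*

*(ii) Partition $\Omega$ into equal parts $\Omega_1,\dots,\Omega_h$. Let $g_a$ be uniform on $\Omega_a$, and extend the members of $\langle g_a\rangle$ by zero. If $H$ is a $\mathrm{GH}(h)$, then the $h$ functions $g^{(y)}$ that equal $g_a+H(a,y)$ on $\Omega_a$ tile $\bigoplus_a\langle g_a\rangle$ on $\Omega$.*

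*(iii) If $W$ is tiled on $\Omega$ and a $\mathrm{GH}(|B|)$ exists, then $\mathbb R^B\otimes W$ and $\mathbb R_0^B\otimes W$ are tiled on $B\times\Omega$.*

*Proof.* (i) Identify the group with $(F,+)$. Evaluation at a point $w$ is a character of the group, so it has the form $\sigma\mapsto\chi(\sigma g(w))$. The zero sums imply that $g$ is uniform.

(ii) The functions $\chi(\sigma g_a)$, extended by zero, are orthogonal and have equal norms. For each $\sigma\ne0$, the functions $\chi(\sigma g^{(y)})$ are obtained from them by the Hadamard matrix $\chi(\sigma H)$.

(iii) Add a constant to each row of $H$ so that its first column is zero. For each tile $\langle g\rangle$ of $W$, apply (ii) to $|B|$ copies of $g$. This tiles $\mathbb R^B\otimes\langle g\rangle$. The first tile is $\mathbf 1\otimes\langle g\rangle$, so the others tile $\mathbb R_0^B\otimes\langle g\rangle$. ∎

The next lemma is standard in the theory of partial spreads (Beutelspacher, 1975). A *punctured $d$-space* is a $d$-dimensional subspace over $\mathbb F_2$ with zero removed.

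**Lemma 2.** *Let $Z\subseteq U$ be binary vector spaces with $d\mid\dim U-\dim Z$. If $Z=0$ or $\dim Z\ge d$, then $U\setminus Z$ can be partitioned into punctured $d$-spaces.*

*Proof.* By induction it suffices to treat codimension $d$. The case $Z=0$ is trivial. Otherwise, identify $Z$ with a finite field and $U$ with $Z\times D$, where $D$ is a $d$-dimensional subspace of that field. Use the subspaces $\{(ax,x):x\in D\}$ for $a\in Z$. ∎

**Step 1: Parameters.** For $z\in\{d+1,2d+1\}$ put

$$\mu_z=\frac{2^{dz}-1}{2^z-1}.$$

Since $\gcd(z,d)=1$, both numbers are divisible by $Q-1$. The two values of $z$ are coprime, so the greatest common divisor of the two numbers is exactly $Q-1$. Every large multiple of $Q-1$ is therefore a sum of copies of them.

By Proposition 1, we can choose $L=N_0Q^i$ so large that a $\mathrm{GH}(L)$ and a $\mathrm{GH}(L/2)$ exist and

$$L-1=\mu_{z_1}+\dots+\mu_{z_M},\qquad z_a\in\{d+1,2d+1\}.$$

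In particular, there is a Hadamard matrix of order $L$. Normalize it so that its columns are $\mathbf 1,h_1,\dots,h_{L-1}$, viewed as functions on $[L]=\{1,\dots,L\}$.

**Step 2: A space of characters.** Put $e=d(d+1)(2d+1)$ and

$$A=\bigoplus_{a=1}^M(\mathbb F_{2^e})^d .$$

A *line* will mean a one-dimensional $\mathbb F_{2^e}$-subspace of $A$. The lines partition the nonzero vectors.

Let $Y_a=(\mathbb F_{2^{z_a}})^d$ inside the $a$th summand. Exactly $\mu_{z_a}$ lines meet $Y_a$ nontrivially, each in a subspace of binary dimension $z_a$. Different values of $a$ give different lines. We thus obtain $L-1$ distinguished lines $E_1,\dots,E_{L-1}$. Let $Z_i$ be the intersection of $E_i$ with the corresponding $Y_a$. Then

$$\bigcup_i\,(Z_i\setminus\{0\})=\bigcup_a\,(Y_a\setminus\{0\}), \tag{A.4}$$

and both unions are disjoint.

Identify $A$ with the character group of an elementary abelian $2$-group $\Omega_0$. For $T\subseteq A$, let $\operatorname{sp}(T)\subseteq\mathbb R_0^{\Omega_0}$ be the span of the nontrivial characters in $T$. By Lemmas 1(i) and 2, $\operatorname{sp}(T)$ is tiled whenever $T$ is a subspace whose binary dimension is divisible by $d$.

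**Step 3: Decomposition.** Put $\Omega=[L]\times\Omega_0$. We divide $\mathbb R_0^\Omega$ into four kinds of subspaces.

(a) For each undistinguished line $E$, take $\mathbb R^{[L]}\otimes\operatorname{sp}(E)$. It is tiled on $\Omega$ by Lemma 1(iii).

(b) For each $i$, the sign functions $\mathbf 1\otimes\xi$ and $h_i\otimes\xi$, with $\xi\in E_i$, form a binary space $U_i$ under multiplication. Its dimension is $e+1$, and its nonidentity members have sum zero. The subspace $\mathbf 1\otimes Z_i$ has dimension at least $d$ and codimension divisible by $d$. By Lemmas 2 and 1(i), the real span of $U_i\setminus(\mathbf 1\otimes Z_i)$ is tiled on $\Omega$.

(c) By (A.4), the nonconstant functions omitted in (b) span $\bigoplus_a\mathbf 1\otimes\operatorname{sp}(Y_a)$. This is tiled on $\Omega$, because $\dim Y_a=dz_a$.

(d) Let $B_i^\pm$ be the two halves of $[L]$ on which $h_i=\pm1$. By Lemma 1(iii), each space $\mathbb R_0^{B_i^\pm}\otimes\operatorname{sp}(E_i)$ is tiled on its own half $B_i^\pm\times\Omega_0$ of $\Omega$. The two halves carry equally many tiles.

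These subspaces are mutually orthogonal and exhaust $\mathbb R_0^\Omega$. To see this, consider each character $\xi$ separately. For the trivial character, (b) supplies the functions $h_i\otimes\mathbf 1$. A nontrivial character on an undistinguished line is covered by (a). A nontrivial character in $E_i$ is covered by (b)–(d), according to

$$\mathbb R^{[L]}=\mathbb R\mathbf 1\oplus\mathbb Rh_i\oplus\mathbb R_0^{B_i^+}\oplus\mathbb R_0^{B_i^-}.$$

**Step 4: Merging the halves.** Pass to $F\times\Omega$, where

$$\mathbb R_0^{F\times\Omega}=(\mathbb R_0^F\otimes\mathbf 1)\oplus(\mathbb R^F\otimes\mathbb R_0^\Omega). \tag{A.5}$$

The first summand is a single tile. For a subspace $W$ in (a)–(c), Lemma 1(iii) and a $\mathrm{GH}(Q)$ tile $\mathbb R^F\otimes W$.

In (d), pair each tile $\langle g^+\rangle$ on one half with a tile $\langle g^-\rangle$ on the other. The $Q$ copies of the two halves partition $F\times\Omega$ into $2Q$ equal parts. Lemma 1(ii) and a $\mathrm{GH}(2Q)$ then tile $\mathbb R^F\otimes(\langle g^+\rangle\oplus\langle g^-\rangle)$ on all of $F\times\Omega$. Both matrices exist by the first paragraph of A.1.

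This gives a saturated array with $QL\,2^{edM}$ runs, which is $N_0$ times a power of $Q$. Finally, (A.5) and Lemma 1(iii) multiply the run size of any saturated array by $Q$. ∎

## A.3 Proof of Proposition 2

We use two published results.

**Graph decomposition** (Wilson, 1976). Let $G$ be a simple $K$-regular graph with $e\ge1$ edges. For all large $m$ with $K\mid m-1$ and $e\mid\binom m2$, the edges of the complete graph on $m$ vertices can be partitioned into copies of $G$.

**Cyclotomy.** Fix $s$, and let $Q\equiv1\pmod s$ be a sufficiently large prime power. For any distinct $u_1,\dots,u_s\in\mathbb F_Q$ and any cosets $C_1,\dots,C_s$ of the group of nonzero $s$th powers, there is a $z$ with $z+u_i\in C_i$ for all $i$. This follows from Weil's character sum bound (Lidl and Niederreiter, 1997, Theorem 5.41), which gives $Q/s^s+O_s(\sqrt Q)$ solutions. Its use in Step 4 follows the method of Wilson (1972).

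**Step 1: The cell function.** Write $\theta=\prod_i(1-2^{-b_i})$ and $\rho=\theta/(1-\theta)$. Let

$$\Gamma=\prod_i\mathbb F_2^{b_i},\qquad S=\prod_i\big(\mathbb F_2^{b_i}\setminus\{0\}\big),\qquad \Gamma^*=\Gamma\setminus\{0\}.$$

The set $S$ has density $\theta$. A nontrivial character of $\mathbb F_2^b$ sums to $-1$ over the nonzero vectors. Hence

$$\frac{\mathbb 1_S(w)}{\theta}-1=\sum_{\xi\in\Gamma^*}a_\xi(-1)^{\xi\cdot w},\qquad |a_\xi|=\frac1{t_\xi}, \tag{A.6}$$

where $t_\xi=\prod_{i:\,\xi_i\ne0}(2^{b_i}-1)$ is odd. Parseval's identity gives

$$\sum_{\xi\in\Gamma^*}t_\xi^{-2}=1/\rho. \tag{A.7}$$

**Step 2: A product of weighing matrices.** For every odd $t$ there is a $\{0,\pm1\}$-matrix $\mathbf W$ of odd order with $\mathbf W\mathbf W^\top=t^2\mathbf I$. We recall the classical construction.

For an odd prime $\ell$, index rows and columns by representatives of the $\ell^2+\ell+1$ one-dimensional subspaces of $\mathbb F_\ell^3$. Let the $(x,y)$ entry be the Legendre symbol of $x\cdot y$. Each row has $\ell^2$ nonzero entries. For independent $x,x'$, the product of the symbols of $x\cdot y$ and $x'\cdot y$ sums to zero over $y\in\mathbb F_\ell^3$, and it is invariant under nonzero scaling of $y$. So distinct rows are orthogonal. Kronecker products give all odd $t$, with $\mathbf W=(1)$ for $t=1$.

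Choose such a matrix $\mathbf W_\xi$, of odd order $\nu_\xi$, for each $t_\xi$. Let $G$ be the bipartite graph whose two sides are copies of $\prod_{\xi\in\Gamma^*}[\nu_\xi]$. A left vertex $\alpha$ is adjacent to a right vertex $\beta$ when

$$\mathbf W_\xi(\alpha_\xi,\beta_\xi)\ne0\qquad\text{for all }\xi\in\Gamma^*.$$

Each side has $\nu=\prod\nu_\xi$ vertices, and $G$ is regular of degree $K=\prod t_\xi^2$. Both numbers are odd.

A *$\xi$-fibre* is the set of edges obtained by fixing a nonzero position $(\alpha_\eta,\beta_\eta)$ of $\mathbf W_\eta$ for every $\eta\ne\xi$. Its edges correspond to the nonzero entries of $\mathbf W_\xi$.

For each $\eta\in\Gamma^*$ choose $z_\eta\in\Gamma$ with $\eta\cdot z_\eta=1$. Label each edge by

$$\tau(\alpha\beta)=\sum_{\eta:\ \mathbf W_\eta(\alpha_\eta,\beta_\eta)=-1}z_\eta .$$

On a $\xi$-fibre only the term $\eta=\xi$ varies. Therefore

$$(-1)^{\xi\cdot\tau(\alpha\beta)}=\pm\mathbf W_\xi(\alpha_\xi,\beta_\xi), \tag{A.8}$$

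with one sign throughout the fibre.

**Step 3: Linear labels for fibres.** Number the nonzero entries in each row of $\mathbf W_\eta$, and separately in each column. At every vertex of $G$, this indexes the incident edges by tuples $j=(j_\eta)\in\prod_\eta[t_\eta^2]$. Define the binary vector space

$$\mathcal E=\Gamma\oplus\bigoplus_{\eta\in\Gamma^*}\ \bigoplus_{i=1}^{t_\eta^2}\Gamma/\{0,\eta\}.$$

Define a linear map $\phi_j:\Gamma\to\mathcal E$ as follows. The vector $\phi_j(\xi)$ has first component $\xi$. For each $\eta$, its component in position $(\eta,j_\eta)$ is the class of $\xi$. All its other components are zero.

For $\xi\in\Gamma^*$, the class of $\xi$ modulo $\{0,\eta\}$ is zero exactly when $\eta=\xi$. Thus, for $\xi,\xi'\in\Gamma^*$,

$$\phi_j(\xi)=\phi_{j'}(\xi')\iff \xi=\xi'\ \text{ and }\ j_\eta=j'_\eta\ \text{ for all }\eta\ne\xi. \tag{A.9}$$

Let $\Sigma=\{\phi_j(\xi):\xi\in\Gamma^*,\ j\text{ arbitrary}\}$. By (A.9), the elements of $\Sigma$ correspond bijectively to the pairs consisting of a $\xi$ and a $\xi$-fibre through a given vertex. We have $0\notin\Sigma$, and (A.7) gives

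$$s:=|\Sigma|=\sum_\xi K/t_\xi^2=K/\rho .$$

The numerator and denominator of $\rho$ are odd, so $s$ is odd.

**Step 4: Embedding the labels in an array.** Since $\nu s$ is odd, there are arbitrarily large powers of two with

$$Q\equiv1\pmod{\nu s}.$$

Fix one for which $\mathcal E$ embeds additively in $F$ and the cyclotomy result applies. Let $\mathcal H$ be the group of nonzero $s$th powers in $F$. Choose $z\in F$ so that the $s$ elements $u(z+u)$, $u\in\Sigma$, represent the $s$ cosets of $\mathcal H$. The maps

$$\iota_h(u)=h(uz+u^2),\qquad h\in\mathcal H,$$

are additive on $\mathcal E$. Moreover, $(h,u)\mapsto\iota_h(u)$ is a bijection from $\mathcal H\times\Sigma$ onto $F\setminus\{0\}$.

Take a saturated array on an $N$-set $\Omega$. Each column $g$ and each $h\in\mathcal H$ give a homomorphism

$$\psi:u\longmapsto\chi(\iota_h(u)g)$$

from $\mathcal E$ to the sign functions on $\Omega$. We call it a *chart*. There are $R=(N-1)/s$ charts. The functions $\psi(u)$, over all charts and all $u\in\Sigma$, form an orthogonal basis of $\mathbb R_0^\Omega$.

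The array on an $N'$-set $\Omega'$ gives at least $R$ charts in the same way. Retain $R$ of them.

**Step 5: The design.** Put $m=1+KR=1+\rho(N-1)$. Since $\nu s\mid Q-1$ and $Q-1\mid N-1$, we have $\nu\mid R$. The number $\nu K$ of edges of $G$ is odd and divides $m-1$, so it divides $\binom m2$.

If $N_*$ is large enough, Wilson's theorem partitions the complete graph on $[m]$ into copies of $G$. Transfer all labels from $G$ to each copy. Every vertex $\alpha\in[m]$ lies in exactly $R$ copies. Assign to these copies $c$ the $R$ charts $\psi_{\alpha,c}$ on $\Omega$, and the $R$ retained charts $\psi'_{\alpha,c}$ on $\Omega'$, bijectively in both cases.

The runs are the pairs $(\alpha,x)\in[m]\times\Omega'$. The factors are the pairs $(\beta,y)\in[m]\times\Omega$. Set $\mathbf X_{(\alpha,x),(\beta,y)}=0$ if $\alpha=\beta$.

Otherwise, let $c$ be the copy containing the edge $\alpha\beta$. Let $j$ and $j'$ be the indices of this edge at $\alpha$ and at $\beta$. The map

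$$\xi\longmapsto(-1)^{\xi\cdot\tau(\alpha\beta)}\ \psi'_{\alpha,c}(\phi_j(\xi))(x)\ \psi_{\beta,c}(\phi_{j'}(\xi))(y) \tag{A.10}$$

is a character of $\Gamma$. It therefore equals $(-1)^{\xi\cdot w}$ for a unique $w\in\Gamma$. Set $\mathbf X_{(\alpha,x),(\beta,y)}=\mathbb 1_S(w)$.

If $N'=N$, use the same array and the same assignments on both sides. Then $\mathbf X$ is symmetric with zero diagonal.

**Step 6: Verification of balance.** Consider the $m(1+Rs)=p$ indices

$$(\alpha,0)\quad\text{and}\quad(\alpha,c,u),\qquad \alpha\in[m],\quad c\ni\alpha,\quad u\in\Sigma .$$

Let $\mathbf T$ be the $p\times p$ matrix whose corresponding columns are $\mathbf 1$ and $\psi_{\alpha,c}(u)$, each placed on $\{\alpha\}\times\Omega$ and extended by zero. Define the $n\times p$ matrix $\mathbf T'$ in the same way from $\Omega'$. By Step 4,

$$\mathbf T^\top\mathbf T=\mathbf T\mathbf T^\top=N\mathbf I,\qquad \mathbf T'^\top\mathbf T'=N'\mathbf I .$$

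Put $\mathbf U=\mathbf X/\theta-\mathbf J$. Substituting (A.10) into (A.6) gives

$$\mathbf U=\mathbf T'\mathbf O\mathbf T^\top,$$

where $\mathbf O$ has the following nonzero entries:

- The entry in position $\big((\alpha,0),(\alpha,0)\big)$ is $-1$.
- For each ordered pair $\alpha\ne\beta$ and each $\xi\in\Gamma^*$, the entry in position $\big((\alpha,c,\phi_j(\xi)),(\beta,c,\phi_{j'}(\xi))\big)$ is $a_\xi(-1)^{\xi\cdot\tau(\alpha\beta)}$.

By (A.9), each index $(\alpha,c,u)$ belongs to exactly one $\xi$ and one $\xi$-fibre of the copy $c$. The matrix $\mathbf O$ joins it only to indices belonging to that same $\xi$ and fibre. By (A.8), the block of $\mathbf O$ on these indices is

$$\pm\frac1{t_\xi}\begin{pmatrix}\mathbf 0&\mathbf W_\xi\\ \mathbf W_\xi^\top&\mathbf 0\end{pmatrix},$$

which is orthogonal. Hence $\mathbf O$ is orthogonal, and

$$\mathbf U^\top\mathbf U=NN'\mathbf I.$$

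The columns of $\mathbf T$ and $\mathbf T'$ indexed by $(\alpha,c,u)$ have sum zero. Only the diagonal cells therefore contribute to the row and column sums of $\mathbf U$:

$$\mathbf U\mathbf 1_p=-N\mathbf 1_n,\qquad \mathbf U^\top\mathbf 1_n=-N'\mathbf 1_p .$$

Since $\mathbf X=\theta(\mathbf J+\mathbf U)$, it follows that

$$\mathbf X\mathbf 1_p=\theta N(m-1)\mathbf 1_n,\qquad \mathbf X^\top\mathbf X=\theta^2NN'\,\mathbf I+\theta^2N'(m-2)\,\mathbf J .$$

Thus $\mathbf X$ is fully balanced with parameters (3). ∎

## A.4 Proofs of Theorems 1 and 2

**Proof of Theorem 2.** Take $Q$ from Proposition 2, and apply Theorem 3 to $N_0$ and to $N_0'$. ∎

**Proof of Theorem 1.** Choose a finite subset of $\Theta$ that comes within $\varepsilon/2$ of every point of $[0,1]$. It suffices to find a threshold $p_0$ for each member $\theta$, valid when $|k/p-\theta|\le\varepsilon/2$.

Take $Q$ and $N_*$ from Proposition 2. Let $\mathcal N$ be the set of run sizes $N\ge N_*$ of saturated $Q$-level arrays.

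We first show that the ratio of consecutive elements of $\mathcal N$ tends to one. Given $\delta>0$, choose an integer $a\ge Q/\delta$. Only finitely many integers $N_0\equiv1\pmod{Q-1}$ lie in $[a,Qa+Q]$. By Theorem 3, there is a $j_0$ such that $N_0Q^j\in\mathcal N$ for all of them and all $j\ge j_0$.

Any $x\ge aQ^{j_0}$ lies in an interval $[aQ^j,aQ^{j+1})$ with $j\ge j_0$. Rounding $x/Q^j$ up to the next such $N_0$ gives

$$x\le N_0Q^j\le x+Q^{j+1}\le(1+\delta)x ,$$

which proves the claim.

Write $m(N)=1+\theta(N-1)/(1-\theta)$. Let $N$ be the least element of $\mathcal N$ with $Nm(N)\ge p$, and put $m=m(N)$. By the claim,

$$p':=Nm=(1+o(1))p\qquad\text{as }p\to\infty.$$

Next, let $N'$ be the least element of $\mathcal N$ with $N'\ge N$ and $N'm\ge n$. Put $n'=N'm$. If $N'=N$, then $n'=p'\le(1+o(1))n$, because $n\ge p$. Otherwise, the predecessor $N''$ of $N'$ in $\mathcal N$ satisfies $N''\ge N$ and $N''m<n$. So again $n'\le(1+o(1))n$, uniformly in $n$. If $n=p$, then $N'=N$.

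Proposition 2 now gives a fully balanced TCARD with $n'$ runs, $p'$ factors and

$$\frac{k'}{p'}=\theta\Big(1-\frac1m\Big)=\theta+o(1).$$

When $n=p$, its design matrix is symmetric with zero diagonal. All the required inequalities hold once $p$ is large enough. ∎
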